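# The heavy-ball method accelerates on tame convex functions: the sharp exponent 3/4 from a dynamical perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symplectic Euler scheme for a damped Hamiltonian system is Polyak's heavy-ball method. On the class of all smooth strongly convex functions, no constant tuning improves the order $\kappa\log(1/\varepsilon)$ of gradient descent. We prove that this obstruction disappears on every *tame* family of functions, such as piecewise polynomials of bounded complexity or regularized log-sum-exp functions. There the unmodified method needs $\kappa^{3/4+o(1)}\log(1/\varepsilon)$ iterations, uniformly in the starting point and with no smoothness beyond a Lipschitz gradient. For generalized linear models, including logistic regression, the bound is $O(\kappa^{3/4}\log(1/\varepsilon))$ with an absolute constant. The exponent $3/4$ is optimal, already for the regularized Huber function. We also transfer the rates of the $(\alpha,r)$-damped systems to their symplectic discretization.

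**Keywords:** convex optimization, heavy-ball method, symplectic Euler method, o-minimal structure, Lyapunov analysis, resonance

## 1 Introduction

We study first-order methods for the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1.1}$$
where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and the minimum $f^*$ is attained at $x^*$. If $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

To reduce the error by a factor $\varepsilon$, gradient descent needs $O(\kappa\log(1/\varepsilon))$ iterations and Nesterov's method needs $O(\sqrt\kappa\log(1/\varepsilon))$ [Nes04]. On quadratic functions, the second rate is also attained by the heavy-ball method [Pol64]:
$$x_{n+1}=x_n+\beta(x_n-x_{n-1})-s\nabla f(x_n).\tag{1.2}$$

Both momentum methods are modeled by the equation
$$\ddot x+\gamma(t)\dot x+\nabla f(x)=0,\tag{1.3}$$
see [SBC16, WRJ21]. It is Hamiltonian with $\mathcal H=\frac12e^{-\xi(t)}\|y\|^2+e^{\xi(t)}f(x)$, where $\dot\xi=\gamma$. Cheng, Liu and Shang [CLS25] proved convergence rates for the *$(\alpha,r)$-damped system*, in which $\gamma=r/t^\alpha$. They proposed to integrate it by the symplectic Euler scheme
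$$v_{n+1}=\beta_nv_n-h_n\nabla f(x_n),\qquad x_{n+1}=x_n+h_nv_{n+1},\qquad t_{n+1}=t_n+h_n,\tag{1.4}$$
where $\beta_n=e^{\xi(t_{n-1})-\xi(t_n)}$ for $n\ge1$ and $\beta_0\in(0,1]$. For constant $h$ and $\gamma$, this is (1.2) with $s=h^2$ and $\beta=e^{-\gamma h}$. The scheme performs well in their experiments on a log-sum-exp function, but their analysis of it is confined to linear stability. This leaves open when it inherits the rates of the differential equation.

The worst-case answers are negative. Lessard, Recht and Packard [LRP16] found a cycle for Polyak's tuning. Goujaud, Taylor and Dieuleveut [GTD25] proved that no constant tuning accelerates, even under bounds on higher derivatives. Non-acceleration also holds in one dimension [FHDA26]. For $\kappa\ge24$, global convergence on the whole class requires $1-\beta>sL/12$ [LWS+26]. A lower bound for time-dependent parameters is given in [MZ26].

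Positive results therefore need additional hypotheses. Examples are local convergence [Pol64], conditions on an averaged Hessian [WLWH22], and Runge–Kutta steps that depend on higher derivatives and on the initial energy [ZMSJ18]. Verlet energies were recently used to obtain acceleration beyond quadratics in [Ver26]. The Verlet form of the scheme is our starting point too.

The counterexamples of [GTD25] are built from polygons whose number of sides depends on the tuning. An objective used in practice is given by a fixed formula. We show that this difference changes the exponent of $\kappa$.

**Definition 1.1.** A family $\mathcal F=\{f_p:p\in P\}$, with $P\subset\mathbb R^k$, is *tame* if the map $(p,x)\mapsto f_p(x)$ is definable in an o-minimal expansion of the real field [vdD98, vdDM96].

Any fixed formula built from arithmetic operations, powers, $\max$, $\exp$, $\log$ and case distinctions defines a tame family, with all its coefficients as parameters [Wil96]. Examples are semialgebraic functions of bounded complexity and regularized log-sum-exp functions of a given size.

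**Definition 1.2.** A *generalized linear model with constant $L$* is a function
$$f(x)=\tfrac12\langle Qx,x\rangle+\langle b,x\rangle+\sum_{i=1}^m\ell_i(\langle a_i,x\rangle),$$
where $Q$ is positive semidefinite, each $\ell_i$ is convex with Lipschitz derivative, and
$$c_i:=\sup\ell_i''+\operatorname{Var}(\ell_i'')<\infty,\qquad \Big\|Q+\sum_ic_ia_ia_i^T\Big\|\le L.$$

Here $\operatorname{Var}$ is the total variation on $\mathbb R$. The logistic, Huber and squared hinge losses satisfy $c_i\le3\sup\ell_i''$. For them, $L$ can be taken to be three times the usual smoothness bound.

**Assumption 1.** The function $f$ is convex and attains its minimum, and one of the following holds:

- (a) $f$ belongs to a tame family $\mathcal F$, $\nabla f$ is $L$-Lipschitz, and $q$ is any number in $[1,2)$;
- (b) $f$ is a generalized linear model with constant $L$, and $q=2$.

Our main results are the following.

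**Theorem 1.1.** *There are constants $c,C>0$, depending only on $(\mathcal F,q)$ in case (a) and absolute in case (b), with the following property. Let $f$ be $\mu$-strongly convex and satisfy Assumption 1. If*
$$0<\gamma\le\sqrt\mu,\qquad 0<(h\sqrt L)^q\le c\,\gamma/\sqrt L,\tag{1.5}$$
*then (1.2) with $s=h^2$ and $\beta=e^{-\gamma h}$ satisfies, for all $x_{-1},x_0\in\mathbb R^d$ and $n\ge0$,*
$$f(x_n)-f^*\le C\beta^{n/4}\Big(f(x_0)-f^*+\frac{\|x_0-x_{-1}\|^2}{h^2}\Big).$$
*For the largest $\gamma$ and $h$ allowed by (1.5), the iteration complexity is*
$$O\big(\kappa^{\frac12+\frac1{2q}}\log(1/\varepsilon)\big).$$
*Thus the exponent is $3/4+\eta$, for every $\eta>0$, on each tame family. It is $3/4$ on generalized linear models, uniformly in the dimension and the data.*

For the converse, let $\phi$ be the Huber function: $\phi(x)=x^2/2$ for $|x|\le1$, and $\phi(x)=|x|-1/2$ otherwise. Put
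$$f_\mu(x,y)=\phi(x)+\frac\mu2(x^2+y^2).$$
These functions form a tame family. They are also generalized linear models with $L=3+\mu$.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that the following hold for $0<\mu\le c$.*

*(i) If $\mu\le s\le4$ and $0\le1-\beta\le cs^{3/2}$, then (1.2) has a nonconstant periodic orbit on $f_\mu$.*

*(ii) For every $s>0$ and $0\le\beta<1$, some orbit of (1.2) on $f_\mu$ satisfies*
$$\limsup_{n\to\infty}\|(x_n,y_n)\|^{1/n}\ge1-C\mu^{3/4}.$$

*(iii) Fix $h>0$ and let $\mu$ be sufficiently small, depending on $h$. For every $0<\alpha\le1$ and $r>0$, the scheme (1.4) with $h_n\equiv h$ and $\gamma=r/t^\alpha$ fails to converge on $f_\mu$ for a nonempty open set of initial positions and velocities.*

**Remark 1.1.** Take $L=1$ and $h$ small. Any positive damping stabilizes the scheme on quadratics, whereas the whole smooth strongly convex class requires $\gamma\gtrsim h$. Theorems 1.1 and 1.2 place the worst-case threshold for tame families at $\gamma=h^{2+o(1)}$.

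By part (iii), vanishing damping is incompatible with a fixed step in general. Slowly decreasing steps restore the continuous rates.

**Theorem 1.3.** *Let $f$ satisfy Assumption 1. Run (1.4) from any initial data with $\gamma=r/t^\alpha$ and $h_n=\bar h\,t_n^{-\theta}$, where $r,\bar h,t_0,\theta>0$. Then $t_n\sim((1+\theta)\bar hn)^{1/(1+\theta)}$, and the following hold.*

*(i) If $f$ is strongly convex, $0<\alpha<1$ and $\theta>\alpha/2$, then*
$$f(x_n)-f^*\le\exp\Big(-(1-o(1))\frac{r}{2(1-\alpha)}t_n^{1-\alpha}\Big).$$

*(ii) If $\alpha=1$, $r>3$ and $\theta>1/2$, then $f(x_n)-f^*=O(n^{-2/(1+\theta)})$.*

**Remark 1.2.** Part (i) is the discrete counterpart of the rate in [CLS25, Theorem 1.3(ii)]. Part (ii) gives $O(n^{-4/3+\eta})$, for any prescribed $\eta>0$, without strong convexity. Neither schedule uses $\mu$, $L$ or $\mathcal F$.

Section 2 shows that the scheme has order almost two on tame potentials, although their Hessians may be discontinuous. Section 3 combines this with Lyapunov functions to prove Theorems 1.1 and 1.3. Section 4 constructs the resonant orbits of Theorem 1.2, and Section 5 discusses the remaining questions.

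## 2 Non-autonomous Hamiltonian Systems with Tame Potentials

Assumption 1 holds throughout Sections 2 and 3. Unless stated otherwise, constants depend only on $(\mathcal F,q)$ in case (a) and are absolute in case (b).

We replace $f,t,h,\gamma$ by $f/L,\ t\sqrt L,\ h\sqrt L,\ \gamma/\sqrt L$, so that $L=1$. This is harmless because the positive multiples of the members of a tame family form a tame family. We then have
$$\|\nabla f\|^2\le2(f-f^*).\tag{2.1}$$
The energy $E(x,w)=\frac12\|w\|^2+f(x)-f^*$ is nonincreasing along (1.3).

First let the damping be a constant $\bar\gamma\in[0,1]$. Let $X$ solve (1.3) on an interval $[a,b]$ of length at most $1$, and put $S=\sqrt{2E(X(a),\dot X(a))}$. Then
$$\|\dot X\|\le S,\qquad\|\nabla f(X)\|\le S,\qquad\|\ddot X\|\le2S,\qquad\ddot X\text{ is }3S\text{-Lipschitz}.\tag{2.2}$$

We use two standard properties of tameness [vdD98, Chapters 1, 3 and 7].

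- **(T1)** Within one o-minimal structure, tame families are preserved by arithmetic operations, composition, differentiation and restriction to variable intervals. Polynomials of bounded degree form a tame family.
- **(T2)** For each tame family of real functions on intervals and each $k\ge1$, there is $N$ with the following property. After at most $N$ points are removed from the domain of any member $u$, on each remaining open interval $u$ is $C^k$, and $u^{(k)}$ is monotone and does not change sign.

The first lemma uses a derivative estimate familiar from Yomdin–Gromov parametrizations [Yom87, PW06]. Piecewise polynomials need not be continuous below.

**Lemma 2.1.** *Let $\mathcal U$ be a tame family of real functions on intervals of length at most $1$, and let $\nu>0$. There is $C=C(\mathcal U,\nu)$ such that, for $0<\epsilon<1$, every $\Lambda$-Lipschitz $u\in\mathcal U$ is uniformly within $\Lambda\epsilon$ of a piecewise polynomial of degree at most $C$ with at most $C\epsilon^{-\nu}$ pieces.*

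*Proof.* Fix an integer $k>1/\nu$. It suffices to treat one interval $I$ given by (T2).

Let $t\in I$ have distance $\rho$ from $\partial I$. Since $|u^{(k)}|$ is monotone, it is at least $|u^{(k)}(t)|$ on $[t,t+\rho/2]$ or on $[t-\rho/2,t]$. Take the $k$-th finite difference of $u$ on that interval, with spacing $\rho/(2k)$. Its modulus is at least $(\rho/2k)^k|u^{(k)}(t)|$ and at most $2^{k-1}\Lambda\rho/(2k)$. Hence
$$|u^{(k)}(t)|\le C_k\Lambda\rho^{1-k}.$$

Within distance $\epsilon$ of each endpoint, approximate $u$ by a constant. Divide the rest of $I$ dyadically into $O(1+\log(1/\epsilon))$ intervals, each no longer than its distance from $\partial I$. Cut each of these into $m$ equal parts. On every part, a Taylor polynomial of degree $k-1$ has error at most $C_k\Lambda m^{-k}$. Choose $m=\lceil(C_k/\epsilon)^{1/k}\rceil$. Since $1/k<\nu$, the number of pieces is at most $C\epsilon^{-\nu}$. ∎

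The trajectory $X$ need not be definable, so Lemma 2.1 does not apply to it directly. We apply the lemma inside a Picard iteration instead.

**Lemma 2.2.** *In case (a), for each $\eta>0$ there is $C=C(\mathcal F,\eta)$ with the following property. For $0<\epsilon<1$, there is a piecewise polynomial $Y$ on $[a,b]$, of degree at most $C$ and with at most $C\epsilon^{-\eta}$ pieces, such that on every piece*
$$\|X-Y\|\le C\epsilon S,\qquad\|\dot Y\|\le CS.$$

*Proof.* The curve $Z=(X,\dot X)$ solves $\dot Z=G(Z)$, where $G(x,w)=(w,-\bar\gamma w-\nabla f(x))$. As $f$ and $\bar\gamma$ vary, the fields $G$ belong to one tame family. They are $3$-Lipschitz, and $\|\dot Z\|\le3S$.

Put $J=\lceil2/\eta\rceil$ and $\nu=\eta/(2J)$. Divide $[a,b]$ into $\lceil\epsilon^{-\eta/2}\rceil$ windows of equal length $\ell\le\epsilon^{\eta/2}$. On a window with left endpoint $t_*$, we construct piecewise polynomials $Z_0,\dots,Z_J$. The curve $Z_j$ will have degree at most $C_j$ and at most $C_j\epsilon^{-j\nu}$ pieces, and it will satisfy
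$$\|Z-Z_j\|\le C_j(\ell^j+\epsilon)S,\qquad\|\dot Z_j\|\le C_jS.\tag{2.3}$$

Start with $Z_0\equiv Z(t_*)$, and suppose $Z_j$ is given. On each of its pieces, the components of $G\circ Z_j$ are $3C_jS$-Lipschitz. By (T1), they belong to a tame family that depends only on $\mathcal F$ and the degree bound.

Apply Lemma 2.1 to each component on each piece, and take a common refinement. This gives a piecewise polynomial $R_j$ of bounded degree, with at most $C\epsilon^{-(j+1)\nu}$ pieces, such that $\|G\circ Z_j-R_j\|\le C\epsilon S$. Define
$$Z_{j+1}(t)=Z(t_*)+\int_{t_*}^tR_j.$$
Then
$$\|\dot Z-\dot Z_{j+1}\|\le3\|Z-Z_j\|+C\epsilon S\le C(\ell^j+\epsilon)S.$$
This bounds $\dot Z_{j+1}$, and integration over the window gives the other inequality in (2.3).

Finally, $\ell^J\le\epsilon$, and $Z_J$ has at most $C\epsilon^{-\eta/2}$ pieces in each window. Let $Y$ be its position component. ∎

For a partition $a=t_0<\dots<t_n=b$ with steps $h_j=t_{j+1}-t_j$, write
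$$\tau_j(u)=\int_{t_j}^{t_{j+1}}u\,dt-\frac{h_j}2\big(u(t_j)+u(t_{j+1})\big)$$
for the error of the trapezoidal rule. If $u$ is Lipschitz, then $\tau_j(u)=\int_{t_j}^{t_{j+1}}(t_j+h_j/2-t)\,\dot u\,dt$. The kernel has mean zero, so
$$\|\tau_j(u)\|\le\frac{h_j^2}4\min\big\{\sup\|\dot u\|,\ \operatorname{osc}\dot u\big\},\tag{2.4}$$
where the essential supremum and oscillation are taken over $(t_j,t_{j+1})$.

**Lemma 2.3.** *If $h_j\le h\le1/2$ for all $j$, then $\big\|\sum_j\tau_j(\nabla f\circ X)\big\|\le Ch^qS$.*

*Proof. Case (a).* Take $Y$ from Lemma 2.2 with $\epsilon=h^2$ and $\eta=1-q/2$. Remove its break points and apply (T2), with $k=1$, to the components of $\nabla f\circ Y$. In total we remove at most $C\epsilon^{-\eta}$ points. On each remaining interval, every component has a monotone derivative bounded by $CS$.

At most $C\epsilon^{-\eta}$ steps of the partition contain a removed point. By (2.2) and (2.4), each contributes at most $h^2S$.

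On the other steps, replacing $X$ by $Y$ changes the sum by at most $C\epsilon S$. Within one remaining interval, monotonicity shows that the oscillations of $(\nabla f\circ Y)'$ over the steps add up to at most $CS$. By (2.4), the whole sum is at most
$$C(\epsilon+h^2\epsilon^{-\eta})S\le Ch^qS.$$

*Case (b).* Put $z_i=\langle a_i,X\rangle$ and $m_i=|\dot z_i(a)|+\int_a^b|\ddot z_i|$. The Jordan decomposition of $\ell_i''$ writes $\ell_i'$ as a difference of two convex $c_i$-Lipschitz functions.

For either such function $\psi$, we have $(\psi\circ z_i)''\ge-c_i|\ddot z_i|$ in the sense of distributions. This is clear for smooth $\psi$ and follows in general by mollification. Also $|(\psi\circ z_i)'|\le c_im_i$. Hence $(\psi\circ z_i)'$ has variation at most $4c_im_i$, and (2.4) gives
$$\Big|\sum_j\tau_j(\ell_i'\circ z_i)\Big|\le2h^2c_im_i.$$

Since $L=1$, the Cauchy–Schwarz inequality gives $\sum_ic_i|\langle a_i,e\rangle||\langle a_i,w\rangle|\le\|e\|\|w\|$ for all $e,w$. For a unit vector $e$, it follows that
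$$\sum_i|\langle a_i,e\rangle|\,c_im_i\le\|\dot X(a)\|+\int_a^b\|\ddot X\|\le3S.$$
The losses therefore contribute at most $6h^2S$. The quadratic part contributes at most $h^2S$, by (2.4). ∎

We now return to the scheme. Put $g_n=\nabla f(x_n)$ and $w_n=v_{n+1}+\frac{h_n}2g_n$. This standard change of variables [HLW06] puts (1.4) in Verlet form:
$$x_{n+1}=x_n+h_nw_n-\frac{h_n^2}2g_n,\qquad w_{n+1}=\beta_{n+1}\Big(w_n-\frac{h_n}2g_n\Big)-\frac{h_{n+1}}2g_{n+1}.\tag{2.5}$$

**Lemma 2.4.** *Let $\gamma\ge0$ and $(h_j)$ be nonincreasing. Suppose that $\gamma(t_m)\le1$, $h_m\le1/2$ and $0\le t_n-t_m\le1$. Let $x(t)$ solve (1.3) with data $(x_m,w_m)$ at time $t_m$. Then*
$$\|x_n-x(t_n)\|+\|w_n-\dot x(t_n)\|\le C\varepsilon_{m,n}\sqrt{E(x_m,w_m)},$$
*where*
$$\varepsilon_{m,n}=h_m^q+h_m\gamma(t_m)+(h_m-h_n)+\big(\gamma(t_m)-\gamma(t_n)\big).$$

*Proof.* Put $\bar\gamma=\gamma(t_m)$ and $\Delta=\gamma(t_m)-\gamma(t_n)$. Let $X$ be the solution with the same data and constant damping $\bar\gamma$. By Gronwall's inequality, $(x,\dot x)$ and $(X,\dot X)$ differ by at most $C\Delta S$. It therefore suffices to compare the scheme with $X$.

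Insert $(X(t_j),\dot X(t_j))$ into (2.5). Use (2.2) and the expansion $\beta_{j+1}=1-\bar\gamma h_j+O(h_j\Delta+h_j^2\bar\gamma)$. The residual of the first equation is $O((h_j^3+h_j^2\bar\gamma)S)$. The residual of the second is
$$-\tau_j(\nabla f\circ X)+O\big((h_j^2\bar\gamma+h_j\Delta+h_j-h_{j+1})S\big).$$
By Lemma 2.3, applied on each $[t_m,t_k]$, all partial sums of the residuals are $O(\varepsilon_{m,n}S)$.

Put $A_j=\|x_j-X(t_j)\|$ and $B_j=\|w_j-\dot X(t_j)\|$. Subtract the two recursions and sum, using $1-\beta_{j+1}\le h_j$ and the Lipschitz continuity of $\nabla f$. For $m\le k\le n$, we obtain
$$A_k\le C\sum_{j=m}^{k-1}h_j(A_j+B_j)+C\varepsilon_{m,n}S,$$
$$B_k\le A_k+C\sum_{j=m}^{k-1}h_j(A_j+B_j)+C\varepsilon_{m,n}S.$$
Since $\sum_{j=m}^{n-1}h_j\le1$, the discrete Gronwall inequality completes the proof. ∎

## 3 Lyapunov Analysis

As in [ZMSJ18], we pass from the equation to the scheme through a local error bound. The bound of Lemma 2.4 is proportional to $\sqrt E$, with the same constant at every energy. This makes the conclusions independent of the starting point.

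**Lemma 3.1.** *Let $\gamma\ge0$ and $(h_j)$ be nonincreasing, with $\gamma(t_m)\le1$ and $h_m\le1/2$. Suppose that, for $t\ge t_m$, a function $\mathcal L(t,x,w)$ has the following properties:*

1. *$E\le K\mathcal L$;*
2. *$\sqrt{\mathcal L}$ is $K$-Lipschitz in $(x,w)$;*
3. *$\dot{\mathcal L}\le-\lambda(t)\mathcal L$ along all solutions of (1.3), where $0\le\lambda\le1$.*

*Then $\mathcal L_n=\mathcal L(t_n,x_n,w_n)$ satisfies, for $n\ge m$,*
$$\mathcal L_n\le C\mathcal L_m\exp\Big(-\int_{t_m}^{t_n}\lambda\,dt+C\sum_{j=m}^{n-1}h_j\big(h_j^q+h_j\gamma(t_j)\big)\Big),\tag{3.1}$$
*where $C$ may also depend on $K$.*

*Proof.* Divide $[t_m,t_n]$ at grid points into blocks of length between $1/2$ and $1$, allowing the last block to be shorter. On a block $[t_i,t_k]$, Lemma 2.4 and the three hypotheses give
$$\sqrt{\mathcal L_k}\le\Big(e^{-\frac12\int_{t_i}^{t_k}\lambda}+C\varepsilon_{i,k}\Big)\sqrt{\mathcal L_i}\le e^{-\frac12\int_{t_i}^{t_k}\lambda+2C\varepsilon_{i,k}}\sqrt{\mathcal L_i}.$$

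Multiply these inequalities over the blocks. The two differences in $\varepsilon_{i,k}$ telescope to at most $2$. The sequence $h_j^q+h_j\gamma(t_j)$ is nonincreasing. Its value at the start of a block is therefore at most twice its $h_j$-weighted sum over the preceding block. At the start of the first block it is at most $1$. This proves (3.1). ∎

The next two Lyapunov functions are standard; compare [SBC16, WRJ21, CLS25]. We write $z=x-x^*$.

**Lemma 3.2.** *Properties 1–3 of Lemma 3.1 hold in each of the following cases.*

*(i) $f$ is $\mu$-strongly convex, $0<\gamma\le\sqrt\mu$, $|\gamma/2+\dot\gamma/\gamma|\le\sqrt\mu$, and*
$$\mathcal L=f-f^*+\tfrac12\big\|w+\tfrac\gamma2z\big\|^2,\qquad\lambda=\gamma/2.$$
*Here $K$ is absolute.*

*(ii) $\gamma=r/t$ with $r>3$, $t\ge r$, and*
$$\mathcal L=f-f^*+\tfrac12\big\|w+\tfrac2tz\big\|^2+\frac{r-3}{t^2}\|z\|^2,\qquad\lambda=2/t.$$
*Here $K$ depends only on $r$.*

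*Proof.* By (2.1), $\sqrt{f-f^*}$ is $1$-Lipschitz. In both cases, $\sqrt{\mathcal L}$ is the Euclidean norm of a vector made of this function and affine maps with bounded linear parts. This gives property 2.

(i) Put $p=w+\gamma z/2$. Since $\gamma^2\|z\|^2\le2(f-f^*)$, we have
$$E\le f-f^*+\|p\|^2+\tfrac14\gamma^2\|z\|^2\le2\mathcal L.$$
Along a solution,
$$\dot{\mathcal L}=-\frac\gamma2\Big[\langle\nabla f,z\rangle+\|p\|^2-\Big(\frac\gamma2+\frac{\dot\gamma}\gamma\Big)\langle p,z\rangle\Big].$$
By strong convexity, the bracket is at least
$$f-f^*+\tfrac\mu2\|z\|^2+\|p\|^2-\sqrt\mu\,\|p\|\|z\|\ge\mathcal L.$$

(ii) Property 1 follows from $\frac12\|w\|^2\le\|w+2z/t\|^2+4\|z\|^2/t^2$. By convexity,
$$\frac d{dt}(t^2\mathcal L)=2t\big(f-f^*-\langle\nabla f,z\rangle\big)-(r-3)t\|w\|^2\le0.\qquad∎$$

*Proof of Theorem 1.1.* With $L=1$, condition (1.5) gives $h^q\le c\gamma$ and $h\le c^{1/q}$. Take $c$ small enough that $h\le1/2$. Lemmas 3.1 and 3.2(i) then yield
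$$f(x_n)-f^*\le C\mathcal L_0\exp\Big(-nh\Big[\frac\gamma2-C(h^q+h\gamma)\Big]\Big).$$
For small $c$, the bracket is at least $\gamma/4$.

Moreover, $w_0=\beta(x_0-x_{-1})/h-hg_0/2$. By (2.1) and strong convexity,
$$\mathcal L_0\le C\big(f(x_0)-f^*+\|x_0-x_{-1}\|^2/h^2\big).$$
This proves the estimate. The largest admissible parameters satisfy $\gamma h=c^{1/q}\kappa^{-1/2-1/(2q)}$, which gives the complexity. ∎

*Proof of Theorem 1.3.* The sequence $t_n$ increases to infinity, and $t_{n+1}^{1+\theta}-t_n^{1+\theta}\to(1+\theta)\bar h$. This gives its asymptotics. The normalization $L=1$ preserves $\alpha$, $\theta$ and the values of $\xi$, and it preserves $r$ when $\alpha=1$.

In both parts $2\theta>\alpha$, so we can choose $q$ in Assumption 1 with $q\theta>\alpha$. Since $h_n$, $\gamma$ and $\dot\gamma/\gamma$ tend to zero, Lemmas 3.1 and 3.2 apply from some index $m$ onward. The sum in (3.1) is at most a constant times
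$$\int_{t_m}^{t_n}\big(t^{-q\theta}+t^{-\theta-\alpha}\big)\,dt.$$

In part (i), this integral is $o(t_n^{1-\alpha})$, while $\int_{t_m}^{t_n}\lambda=\frac r{2(1-\alpha)}t_n^{1-\alpha}+O(1)$. In part (ii), it is bounded, while $\int_{t_m}^{t_n}\lambda=2\log(t_n/t_m)$. ∎

## 4 Resonant Orbits of the Huber Function

The two coordinates of $f_\mu$ decouple. We first study $F(x)=\phi(x)+\mu x^2/2$, and we write $\delta=1-\beta$.

When a step crosses a jump of $F''$, the energy changes by an amount of order $h^2$. The amount depends on where the jump lies within the step. We arrange a period that is a whole number of steps, so that a net gain repeats and cancels the friction. The argument is of Poincaré–Birkhoff type.

**Lemma 4.1.** *There are absolute constants $h_1,c_1\in(0,1)$ with the following property. If $0<h\le h_1$, $0<\mu\le h^2$ and $0\le\delta\le c_1h^3$, then (1.2) with $s=h^2$ has a nonconstant periodic orbit on $F$.*

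*Proof.* All implied constants in this proof are absolute.

*Step 1: a resonant speed.* Let $X_u$ solve $\ddot X=-\phi'(X)$ with $X_u(0)=-1$ and $\dot X_u(0)=u>0$. It reaches $1$ with speed $u$ at time $T(u)=2\arctan(1/u)$. It returns to $1$ at time $P(u)=T(u)+2u$, and $X_u(t+P(u))=-X_u(t)$. We have
$$T'(u)=-\frac2{1+u^2},\qquad P'(u)=\frac{2u^2}{1+u^2}.$$

For $u\in[2,3]$, increasing $P/h$ by $1$ therefore decreases $T/h$ by an amount between $1/9$ and $1/4$. Hence, for small $h$, there are $u_*\in[2,3]$ and an integer $N$ such that
$$P(u_*)=Nh,\qquad\{T(u_*)/h\}\in[3/8,5/8].\tag{4.1}$$
Here braces denote the fractional part.

*Step 2: the phase.* Put $\Gamma(\sigma,u)=(-1-\sigma u+\sigma^2/2,\ u-\sigma)$. For $0\le\sigma\le2u$, this equals $(X_u,\dot X_u)(-\sigma)$. On $u>0$, the map $\Gamma$ has the smooth inverse $u=\sqrt{w^2-2(x+1)}$, $\sigma=u-w$.

For $(a,u)$ in the rectangle
$$\mathcal R=[1/8,1/2]\times[u_*-h/100,\ u_*+h/100],$$
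start (2.5), with constant $h$ and $\beta$, at $(x_0,w_0)=\Gamma(ah,u)$.

Insert $(X_u,\dot X_u)((n-a)h)$ into that recursion. Since $\mu\le h^2$ and $\delta\le h^3$, the residuals are $O(h^3)$, except at a bounded number of steps where $X_u$ crosses $\pm1$. There they are $O(h^2)$. As $N=O(1/h)$, Gronwall's inequality gives
$$(x_n,w_n)=(X_u,\dot X_u)((n-a)h)+O(h^2),\qquad0\le n\le N.\tag{4.2}$$

On $\mathcal R$ we have $|P(u)-P(u_*)|\le h/50$. Hence $-(x_N,w_N)=\Gamma(a'h,u')$, where $a'$ and $u'$ are continuous on $\mathcal R$ and
$$a'=a+\frac{P(u)-P(u_*)}h+O(h),\qquad u'=u+O(h^2).$$
For small $h$, it follows that $x_N>1$. It also follows that $a'-a$ is positive on the side $u=u_*+h/100$ and negative on the opposite side.

*Step 3: the energy.* Define
$$H(x,w)=\frac{w^2}2+F(x)-\frac{h^2}8F'(x)^2,\qquad H_n=H(x_n,w_n).$$
With $v=(x_{n+1}-x_n)/h$, equation (2.5) gives
$$H_n=\tfrac12v^2+\tfrac h2vg_n+F(x_n),\qquad H_{n+1}=\tfrac12\beta^2v^2-\tfrac h2\beta vg_{n+1}+F(x_{n+1}).$$
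Consequently,
$$H_{n+1}-H_n=\int_{x_n}^{x_{n+1}}F'\,dx-\frac{g_n+g_{n+1}}2(x_{n+1}-x_n)+O(\delta).$$

The trapezoidal error on the right vanishes when $F'$ is affine on the step. Suppose instead that $F''$ jumps by $J$ at the fraction $b$ of a rightward step of length $\ell$. Direct integration shows that the error is then $-\frac12J\ell^2b(1-b)$.

By (4.2), there are only two crossings for $0\le n<N$:

- the crossing of $-1$ has $J=1$ and $b=a+O(h)$;
- the crossing of $1$ has $J=-1$ and $b\equiv a+T(u)/h+O(h)\pmod1$.

Both have $\ell=uh+O(h^2)$. Let $B(t)=\{t\}(1-\{t\})$, which is $1$-Lipschitz. Summing over the steps gives
$$H_N-H_0=\frac{u^2h^2}2\Big[B\big(a+T(u)/h\big)-B(a)\Big]+O(h^3)+O(\delta/h).\tag{4.3}$$

On $\mathcal R$ we have $|T(u)-T(u_*)|\le h/200$. By (4.1), the bracket is at least $\frac3{16}-\frac7{64}-\frac1{200}>\frac1{16}$ when $a=1/8$. It is at most $\frac7{64}-\frac14+\frac1{200}<-\frac1{16}$ when $a=1/2$. For small $c_1$ and $h_1$, the difference $H_N-H_0$ thus has opposite signs on these two sides.

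*Step 4: closing the orbit.* By the Poincaré–Miranda theorem, some point of $\mathcal R$ has $a'=a$ and $H_N=H_0$. Since $H$ is even,
$$H(\Gamma(ah,u'))=H(\Gamma(ah,u)).$$
But $\partial_uH(\Gamma(ah,u))=u+O(h)>0$, so $u'=u$. Thus $(x_N,w_N)=-(x_0,w_0)$. The recursion is odd, so the orbit is $2N$-periodic. ∎

Steps bounded away from zero admit a simpler construction.

**Lemma 4.2.** *Let $I\subset(0,\infty)$ be compact. There are $N$ and $c_I>0$ such that, for $s\in I$ and $\mu,\delta\in[0,c_I]$, the method (1.2) on $F$ has an orbit $\bar x_n(\beta)$ with*
$$\bar x_{n+N}=-\bar x_n,\qquad|\bar x_n|\ge3/2.$$
*The orbit depends smoothly on $\beta$.*

*Proof.* Choose $N\ge8/\min I$ and put $\sigma_n=(-1)^{\lfloor n/N\rfloor}$. On sequences with $x_{n+N}=-x_n$, consider the linear system
$$x_{n+1}-(1+\beta-s\mu)x_n+\beta x_{n-1}=-s\sigma_n.\tag{4.4}$$
For $\beta=1$ and $\mu=0$ it is nonsingular, because an antiperiodic affine sequence is zero. Its solution is
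$$x_n=\frac s2\Big(n+\frac12\Big)\Big(N-n-\frac12\Big)+\frac s8\ \ge\ \frac{sN}4\ \ge\ 2,\qquad0\le n<N.$$

For small $\mu$ and $\delta$, the solution depends smoothly on the parameters and satisfies $\sigma_nx_n\ge3/2$, uniformly for $s\in I$. Then $\phi'(x_n)=\sigma_n$, so (4.4) coincides with (1.2). ∎

*Proof of Theorem 1.2.* (i) Use Lemma 4.1 for $s\le h_1^2$ and Lemma 4.2 for $s\in[h_1^2,4]$. Take $y_n\equiv0$.

(ii) Let $\rho$ be the largest modulus of a root of
$$\chi(\zeta)=\zeta^2-(1+\beta-s\mu)\zeta+\beta.$$
Some orbit of the second coordinate has $\limsup|y_n|^{1/n}=\rho$.

Suppose first that $s>4$. If $s\mu\ge2(1+\beta)$, then $\chi(-1)\le0$, so $\rho\ge1$. Otherwise $A=s/(2(1+\beta)-s\mu)$ exceeds $1$, and $x_n=(-1)^nA$ is an orbit. The claim holds in both cases.

Now let $s\le4$. The roots have product $\beta$, so $1-\rho\le\delta$. Also
$$\chi(1-\epsilon)=\epsilon^2-(\delta+s\mu)\epsilon+s\mu.$$
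If $\delta^2\ge4s\mu$, this is nonpositive at $\epsilon=2s\mu/\delta$, so $1-\rho\le2s\mu/\delta$. If $\delta^2<4s\mu$, then $\delta<4s\mu/\delta$. In all cases,
$$1-\rho\le\min\{\delta,\ 4s\mu/\delta\}.$$

If $s<\mu$, the right side is at most $2\sqrt{s\mu}\le2\mu$. If $\delta>cs^{3/2}$, it is at most $\delta^{1/4}(4s\mu/\delta)^{3/4}\le C\mu^{3/4}$. In the remaining case, part (i) supplies a nonzero periodic orbit.

(iii) Put $s=h^2$ and apply Lemma 4.2 with $I=\{s\}$. Assume $\mu\le c_I$ and $s\mu<4$. The coefficients $\beta_n$, $n\ge1$, increase to $1$.

For large $n$, put $e_n=x_n-\bar x_n(\beta_n)$. As long as $|e_n|\le1/2$, equation (4.4) gives
$$e_{n+1}-(1+\beta_n-s\mu)e_n+\beta_ne_{n-1}=O(\beta_{n+1}-\beta_{n-1}).$$
Constants now depend on $h$ and $\mu$. The quadratic forms
$$Q_n(e,e')=e'^2-(1+\beta_n-s\mu)ee'+\beta_ne^2$$
are uniformly positive definite for large $n$. One step of the homogeneous recursion multiplies $Q_n$ by $\beta_n\le1$. Hence $R_n=\sqrt{Q_n(e_{n-1},e_n)}$ satisfies
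$$R_{n+1}\le\big(1+C(\beta_{n+1}-\beta_n)\big)R_n+C(\beta_{n+1}-\beta_{n-1}).$$

The increments of $\beta_n$ are summable. If $m$ is large and $R_m$ is small, induction therefore gives $|e_n|\le1/2$ for all $n\ge m$. Such an orbit satisfies $|x_n|\ge1$ for $n\ge m$ and changes sign infinitely often, so it does not converge.

Each step of (1.4) is a homeomorphism, because $\beta_n>0$. The preimage of this open set of states at time $m$ is the required set of initial data. ∎

## 5 Conclusions and Outlook

With constant parameters and arbitrary initial data, the complexity exponent of the heavy-ball method is $1/2$ on quadratics and $1$ on all smooth strongly convex functions. We have shown that its worst value over tame families is $3/4$, and that the same exponent holds uniformly for generalized linear models. Tameness limits how often the force can change its slope along a trajectory. The Huber function shows that a few such changes in each period already produce the worst resonance.

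Several questions remain. For a general tame family our constants are not explicit, and we have not proved the endpoint $q=2$. Theorem 1.2(ii) concerns constant parameters and, like the cycles of [GTD25], allows a nonzero initial velocity. We do not know whether the exponent $4/3$ approached in Theorem 1.3 is optimal, since varying the step may weaken the resonances of Section 4.
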